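# TAME: With unlabeled target data, each source of an ensemble pays only for its own complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multisource adaptation with ensembles in which each of $p$ sources contributes a module, such as an expert and its gate score. Known bounds charge every source for the entire learned gate. We show that an unlabeled target sample removes this charge. For an unknown target mixture $\lambda$, our algorithm TAME has estimation error of order $\sum_k\lambda_kv_k/m_k+\sum_kv_k/n$, up to logarithms. Here $v_k$ is the complexity of module $k$, $m_k$ is the sample size of source $k$, and $n$ is the number of unlabeled points. The sources may overlap.

For linearly separable label shift in $\mathbb R^d$, we obtain the minimax rate $d/m+pd/(m+n)$, up to a logarithm. Unlabeled data thus divide the number of labels needed by about $p$, while exact knowledge of $\lambda$ does not. For general ensembles with $m=p^a$ examples per source and small $a$, we also show that the optimal factor on the approximation error is $\Theta(1/a)$.

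## 1 Introduction

In multisource adaptation (MSA), a learner receives labeled data from $p$ sources and is tested on an unknown mixture of them. A natural architecture gives each source an expert and combines the experts through a gate. If test points came with their source index, each source would need only enough data to fit its own module. We ask whether that amount still suffices when the gate has to be learned.

Mansour et al. (2008) and Hoffman et al. (2018) analyzed gates built from the source densities. Cortes et al. (2021) boosted ensembles weighted by a domain classifier. Yak et al. (2022) made the gate learnable and sought guarantees free of the most complex cross-domain model. Their bound weights each expert's complexity by its ensemble coefficient, but retains the term $\sum_k\lambda_k\mathfrak R_{m_k}(\mathcal G)$. Since a softmax couples all $p$ scores, every source pays for the whole gate class $\mathcal G$.

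Analyses that use target data have the same feature. This is true of discrepancy bounds (Zhao et al., 2018) and of importance weighting under label shift (Lipton et al., 2018; Azizzadenesheli et al., 2019). With target labels, Mansour et al. (2021) compete with the rate $(\mathrm{VC}\cdot\sum_k\lambda_k^2/m_k)^{1/2}$, where VC is the dimension of the whole class. If one source carries half of the target, that rate requires this source to supply enough examples for all $p$ modules.

Unlabeled data might seem unlikely to help. The transfer lower bounds of Kpotufe and Martinet (2018) and Hanneke and Kpotufe (2019) hold with known marginals, and the semi-supervised separation of Golovnev et al. (2019) is logarithmic. There are positive precedents, however. Ben-David and Urner (2012) show a benefit under covariate shift. Closest in spirit is the mean-operator method of Quadrianto et al. (2009), which evaluates the normalizer of the logistic loss on unlabeled points. That method needs the label proportions and controls a surrogate loss.

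We make three contributions.

1. We prove that, given unlabeled target data, each source pays only for its own module. The mixture is unknown, and no density, margin or identifiability condition is required (Theorem 1).
2. For separable label shift, we show that a simple minimum-entropy rule achieves this (Theorem 2). For linear classifiers, we determine the minimax rate in both sample sizes up to a logarithm (Theorem 3).
3. We prove that the factor that our guarantee loses on the approximation error is of optimal order, even when the target marginal is known exactly (Theorem 4).

These are statistical results. Our algorithms are not computationally efficient.

## 2 Our approach

### 2.1 Learning scenario

Let $\mathcal X$ be the input space and $\mathcal Y$ a finite label set, and write $\mathcal L(\mathcal D,f)=\Pr_{(x,y)\sim\mathcal D}[f(x)\ne y]$. The learner receives independent samples $S_k\sim\mathcal D_k^{m_k}$ for $k\in[p]$. It also receives $n$ unlabeled points $x_1,\dots,x_n$ from a target $\mathcal D_0$. For $\lambda$ in the simplex $\Delta$, let $\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k$. We assume the usual measurability conditions.

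For each nonempty $A\subseteq[p]$, let $\mathcal F_A\subseteq\mathcal Y^{\mathcal X}$ be a nonempty class, thought of as the ensembles that use only the modules in $A$. Put $N=2n+\sum_km_k$. Our only structural assumption is that complexities add:

$$\mathcal F_A\text{ induces at most }\exp\Big(\sum_{k\in A}v_k\Big)\text{ labelings of any }N\text{ points.}\tag{1}$$

**Gated ensembles.** A module is a pair $(g_k,h_k)\in\mathcal M_k$ consisting of a real score and an expert. The *soft gate* predicts $\operatorname{argmax}_y\sum_{k\in A}e^{g_k(x)}\mathbb I(h_k(x)=y)$. The *top-one gate* follows the expert in $A$ with the largest score. Ties go to the smallest index. For any architecture stored in finite precision, (1) holds with $v_k=\ln|\mathcal M_k|$. Frozen shared features cost nothing, but a trainable shared trunk must be counted in every $v_k$.

**Label shift.** This is the top-one case in which $\mathcal Y=[p]$, $h_k\equiv k$, and source $k$ always has label $k$. For linear scores on $\mathbb R^d$ we may take $v_k=d\ln(Np^2)$. Indeed, a labeling is determined by the signs of at most $M=N\binom p2$ linear forms in $d|A|$ variables, and these have at most $(2M+1)^{d|A|}$ sign patterns.

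A *system* is a choice of $f_A\in\mathcal F_A$ for every $A$. We measure approximation error by

$$\epsilon_K=\inf_{(f_A)}\ \max_{k\in[p]}\ \max_{A_1,\dots,A_K\ni k}\ \Pr_{(x,y)\sim\mathcal D_k}\big[f_{A_t}(x)\ne y\text{ for some }t\big].$$

Thus $\epsilon_1$ is small when every group of sources can be fitted by its own modules, and $\epsilon_K\le K\epsilon_1$.

Under label shift, deleting competing scores preserves every correct prediction. In that case, for every $K$, the quantity $\epsilon_K$ equals the optimal agnostic loss $\inf_{f\in\mathcal F_{[p]}}\max_k\mathcal L(\mathcal D_k,f)$.

### 2.2 Learning guarantees

Fix $\delta\in(0,1)$ and $r\ge2$, and set

$$\ell=\ln\frac{24p}\delta,\qquad\bar v_k=v_k+\ell,\qquad K=1+\Big\lfloor\log_r\Big(1+\frac n{\min_km_k}\Big)\Big\rfloor .$$

**Theorem 1.** *Assume (1), $n\ge1$, and $m_k\ge\ell$ for all $k$. Fix any sources, any target and any $\lambda\in\Delta$, and let $\eta$ be the total variation distance between $\mathcal D_0$ and $\mathcal D_\lambda$. With probability at least $1-\delta$, TAME returns $\hat f\in\mathcal F_{[p]}$ with*

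$$\mathcal L(\mathcal D_0,\hat f)\le C(\epsilon_K+\eta)+Cr\left(\sum_{k=1}^p\lambda_k\frac{\bar v_k}{m_k}+\frac1n\sum_{k=1}^p\bar v_k\right),\tag{2}$$

*where $C$ is a universal constant. The algorithm is not given $\lambda$, $\eta$ or $\epsilon_K$.*

The proof is in Appendix A. The first sum in (2) is the rate obtained by learning each source separately and being told the source of every test point. The complexity of the whole ensemble appears only in the second sum, where it is divided by the number of *unlabeled* points.

Under label shift we take $r=2$ and obtain a constant multiple of the optimal agnostic loss. In general, $r$ trades estimation against approximation. With $m_k=m$, $\bar v_k=\bar v$, $n=pm$ and $\eta=0$, the bound is

$$O\big((1+\log_rp)\,\epsilon_1+r\bar v/m\big).\tag{3}$$

### 2.3 Ensemble learning

A *candidate* $c=(a,y)\in[p]^n\times\mathcal Y^n$ attributes each target point $x_i$ to a source $a_i$ and gives it a label $y_i$. Define

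$$n_k(c)=\#\{i:a_i=k\},\qquad w_k(c)=1+\frac{n_k(c)}{m_k},\qquad P(c)=\sum_kw_k(c)\,\bar v_k .$$

A source is heavy, meaning that $w_k(c)$ is large, when it must explain many target points per labeled example.

Let $Z_k(f)$ be the number of errors of $f$ on $S_k$. The *tolerance* $\tau(c)$ is the least $\tau\ge0$ for which some system $(f_A)$ satisfies

$$\sum_{k\in A}\big(Z_k(f_A)-2m_k\tau\big)_+\le\ell|A|\quad\text{for every }A,\tag{4}$$

and, for every collection $\mathcal A$ of at most $K$ sets,

$$\#\{i:\ a_i\in A\text{ and }f_A(x_i)\ne y_i\text{ for some }A\in\mathcal A\}\le2n\tau+\ell\sum_{A\in\mathcal A}|A|.\tag{5}$$

Each sub-ensemble must therefore fit its own sources and reproduce the labels of the points attributed to them. The least such $\tau$ exists because the conditions are closed, hold at $\tau=1/2$, and involve finitely many labelings.

We compare two candidates through the one-sided count

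$$U_\kappa(c,c')=\#\{i:\ y_i\ne y_i'\ \text{ and }\ \kappa\,w_{a_i'}(c')\ge w_{a_i}(c)\}.$$

With $\operatorname{pen}(c)=8n\tau(c)+12rP(c)$, the objective is

$$F(c)=\operatorname{pen}(c)+\max_{c'}\big[U_1(c,c')-\operatorname{pen}(c')\big].\tag{6}$$

The form of (6) follows Goldenshluger and Lepski (2011). The new ingredient is the one-sided count.

The idea is that few sources can be heavy. Suppose a rival to the truth mislabels a point and attributes it to a source at least as heavy as its true source. That error is visible in a sub-ensemble containing no much lighter sources, and the labeled data can control such a sub-ensemble. Errors attributed to lighter sources cannot be controlled in this way, but they count against the rival in (6).

### 2.4 Domain-weighted ensemble learning

The standard MSA assumptions make $\epsilon_1$ small, however much the sources overlap. The score condition below holds with $\gamma=0$ when the softmax of the scores is the true domain classifier.

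**Proposition 1.** *Suppose the sources share the conditional distribution of the label and have positive input densities $D_k$. Suppose $\mathcal M_k$ contains $(g_k-b,h_k)$ for all integers $0\le b\le\ln(2p)$, where $\mathcal L(\mathcal D_k,h_k)\le\epsilon$ for some $\epsilon>0$, and $|g_k-\ln D_k-\phi|\le\gamma$ for a function $\phi$ common to all $k$. Then the soft gate has $\epsilon_1\le4e^{2\gamma+1}\epsilon$.*

For separable label shift, a single objective can replace (6).

**Theorem 2.** *Consider label shift with $m_k=m$, $\bar v_k=\bar v$, $n\ge1$ and $\mathcal D_0=\mathcal D_\lambda$. Suppose some member of $\mathcal F_{[p]}$ has zero error on every source. Among the members consistent with the labeled data, let $\hat f$ minimize the entropy of the histogram of its predictions on all $pm+n$ points. With probability at least $1-\delta$,*

$$\mathcal L(\mathcal D_\lambda,\hat f)\le C\,\bar v\Big(\frac1m+\frac pn\Big)\ln\Big(e+\frac nm\Big).$$

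Both statements are proved in Appendix B. The rule selects the *least* balanced consistent gate, so its sign is opposite to that of the diversity term of Liang et al. (2020). A two-class ancestor is the positive-unlabeled rule of Liu et al. (2002), which predicts as few positives as the labeled data allow.

### 2.5 Algorithm

> **TAME**$(S_1,\dots,S_p,\ x_1,\dots,x_n;\ r,\delta)$
>
> 1. Compute $\operatorname{pen}(c)$ for every candidate $c$.
> 2. Let $\hat c=(\hat a,\hat y)$ minimize $F$.
> 3. Return $\hat f\in\mathcal F_{[p]}$ minimizing $\#\{i:\hat f(x_i)\ne\hat y_i\}$.

## 3 Lower bounds

Both lower bounds allow randomized and improper learners, and take $m_k=m$.

Consider label shift in $\mathbb R^d$, with a mixture as target, where some linear scores make the true label the strict winner almost surely. Let $\mathsf R(p,d,m,n)$ be the minimax expected target error over these problems.

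**Theorem 3.** *There are universal constants $c,C>0$ such that, for $d\ge5$, $p\ge2$, $m\ge1$ and $n\ge0$,*

$$c\min\Big\{1,\ \frac dm+\frac{pd}{m+n}\Big\}\le\mathsf R(p,d,m,n)\le C\Big(\frac dm+\frac{pd}{m+n}\Big)\ln\big(p(m+n)\big).$$

*The lower bound holds even if $\lambda$ is known. Its term $pd/(m+n)$ holds even if the target points are labeled.*

The proof is in Appendix C. Without target data, a small error $\alpha$ requires $\Omega(pd/\alpha)$ examples per source. With $\widetilde O(pd/\alpha)$ unlabeled points, $\widetilde O(d/\alpha)$ per source suffice. Moreover, for $n\le pm$, revealing all the target labels improves the minimax rate by at most a logarithm.

Next, we show that the factor on $\epsilon_1$ in (3) is necessary. Let $\mathcal X=[0,1)$ and $\mathcal Y=\{\pm1\}$. Let $\mathcal F_A$ consist of the classifiers whose positive set is a union of at most $2|A|$ intervals, with single points allowed. This is a top-one ensemble: a module has score $\mathbb I_E$ and predicts $+1$ exactly on $E$, where $E$ is a union of two intervals. Condition (1) holds with $v_k=4\ln(N+1)$.

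**Theorem 4.** *Let $t=\lceil\log_3(10p)\rceil$, $M=16m^4$ and $R=10tM^2$. Let $L\ge1$ be an integer with $2+2tR^L\le p$, and let $0<\epsilon\le1/L$. For every $n$ and every learner, there are sources with $\epsilon_1\le\epsilon$ and a target mixture with uniform input marginal on which the expected error is at least $L\epsilon/5$.*

The proof is in Appendix D. Fix $a\in(0,1/9]$, let $m=\lceil p^a\rceil$, and let $p\to\infty$. Theorem 4 applies with $L=\lfloor1/(9a)\rfloor$. Bound (3) with $r=p^{a/2}$ and $\delta=1/p$ gives expected error $O(\epsilon_1/a)+o(1)$. The optimal approximation factor is therefore $\Theta(1/a)=\Theta(\log p/\log m)$.

## 4 Conclusions

Unlabeled target data can pay for the coupling that a learned gate creates between sources, leaving each source responsible for its own module. For linear label shift, this saves a factor of about $p$ in labels, which is optimal up to logarithms. For general ensembles, the cost is a factor of order $\log p/\log m$ on the approximation error, and no learner avoids it. Whether these rates can be reached in polynomial time remains open, even for linear gates.

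## A Proof of Theorem 1

We use three standard facts.

- If $Z$ is binomial with mean at most $\mu$, then $\mathbb E\,e^{Z-2\mu}\le1$.
- The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963, Theorem 4).
- Suppose a class has at most $e^v$ labelings of any $2n$ points. On $n$ i.i.d. examples, with probability at least $1-\delta'$, all its members satisfy $\mathcal L\le\widehat{\mathcal L}+2\sqrt{\mathcal L\,(v+\ln(4/\delta'))/n}$ (Vapnik's relative deviation bound; see Cortes et al., 2019). Consequently,

$$\mathcal L\le2\widehat{\mathcal L}+4\big(v+\ln(4/\delta')\big)/n.\tag{7}$$

Write $V(A)=\sum_{k\in A}\bar v_k$. The choice of $\ell$ gives

$$\sum_{A\ne\emptyset}(2e^{-\ell})^{|A|}\le e^{\delta/12}-1\le\delta/11.\tag{8}$$

Let $y_i^*$ be the hidden label of $x_i$. Independently over $i$, couple $(x_i,y_i^*)$ with an index $a_i^*\sim\lambda$ and an *ideal example* drawn from $\mathcal D_{a_i^*}$, so that the two examples differ with probability $\eta$. Let $O$ be the set of indices where they differ.

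Put $c^*=(a^*,y^*)$, $n_k=n_k(c^*)$, $\theta_k=n_k/m_k$ and $w_k=1+\theta_k$. Let $Y_k(f)$ count the errors of $f$ on the ideal examples with $a_i^*=k$.

The first lemma bounds the total overfitting within a group of sources by the complexity of that group.

**Lemma 1.** *With probability at least $1-\delta/11$, for all $A$ and all $f\in\mathcal F_A$,*

$$\sum_{k\in A}\frac{\big(Y_k(f)-3\theta_kZ_k(f)\big)_+}{w_k}\le2V(A).$$

*Proof.* Pool $S_k$ with the $n_k$ ideal examples from source $k$. Condition on $a^*$ and on the unordered pools. Each pool is then split uniformly at random into source and target positions, independently over $k$.

Fix $A$ and one labeling of its pools, and let $\xi_k=(Y_k-3\theta_kZ_k)/(2w_k)$. Put $u=\theta_k/w_k$, the fraction of target positions in pool $k$. A misclassified example contributes $(1-u)/2$ to $\xi_k$ in a target position and $-3u/2$ in a source position.

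Under sampling with replacement, the exponential moment of one contribution is

$$1+u\big(e^{(1-u)/2}-1\big)-(1-u)\big(1-e^{-3u/2}\big)\le1+u(1-u)\big[(e^{1/2}-1)-(1-e^{-3/2})\big]\le1,$$

where the first inequality uses convexity of the exponential. Hence $\mathbb Ee^{\xi_k}\le1$ and $\mathbb Ee^{(\xi_k)_+}\le2$. By independence and Markov's inequality,

$$\Pr\Big[\sum_{k\in A}(\xi_k)_+>V(A)\Big]\le2^{|A|}e^{-V(A)}.$$

Sum over labelings using (1), and then over $A$ using (8). ∎

**Lemma 2.** *On the event of Lemma 1, for every candidate $c$ and every $\kappa\ge1$,*

$$U_\kappa(c^*,c)\le|O|+8n\tau(c)+6rP(c^*)+12\kappa rP(c).$$

*Proof.* Write $c=(a,y)$ and $\tau=\tau(c)$, and let $(f_A)$ satisfy (4) and (5). The sets

$$T_t=\{k:r^t\le w_k<r^{t+1}\},\qquad0\le t<K,$$

partition $[p]$. For each nonempty $T_t$, define

$$A_t=T_t\cup\{k:\kappa\,w_k(c)\ge r^t\}.$$

Since $r\ge2$, the powers $r^t$ not exceeding $\kappa w_k(c)$ sum to at most $2\kappa w_k(c)$. Therefore

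$$\sum_tr^tV(A_t)\le P(c^*)+2\kappa P(c).\tag{9}$$

Take an index $i\notin O$ counted by $U_\kappa(c^*,c)$, with $a_i^*\in T_t$. Then $\kappa w_{a_i}(c)\ge w_{a_i^*}\ge r^t$, so $a_i\in A_t$. Since $y_i\ne y_i^*$, the prediction $f_{A_t}(x_i)$ differs from $y_i$ or from $y_i^*$.

By (5), the first alternative holds for at most $2n\tau+\sum_tV(A_t)$ indices in total.

For a given $t$, the second alternative holds for at most $\sum_{k\in T_t}Y_k$ indices, where $Y_k$ and $Z_k$ are evaluated at $f_{A_t}$. We have

$$Y_k\le6n_k\tau+3\theta_k(Z_k-2m_k\tau)_++(Y_k-3\theta_kZ_k)_+.$$

On $T_t$, both $\theta_k$ and $w_k$ are below $r^{t+1}$. Condition (4) and Lemma 1, applied to $A_t$, thus give

$$\sum_{k\in T_t}Y_k\le6\tau\sum_{k\in T_t}n_k+5r^{t+1}V(A_t).$$

Adding these counts, $U_\kappa(c^*,c)\le|O|+8n\tau+6r\sum_tr^tV(A_t)$. Now apply (9). ∎

*Proof of Theorem 1.* Fix $\epsilon>\epsilon_K+\eta$, and a system $(f_A^*)$ whose value in the definition of $\epsilon_K$ is at most $\epsilon-\eta$.

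**The truth has small tolerance.** For $k\in A$, the count $Z_k(f_A^*)$ is binomial with mean at most $m_k\epsilon$. Hence $\mathbb E\exp\big((Z_k(f_A^*)-2m_k\epsilon)_+\big)\le2$. By independence and (8), condition (4) holds with $\tau=\epsilon$ except with probability $\delta/11$.

For a fixed collection $\mathcal A$, the count in (5) for $c^*$ is binomial with mean at most $n\epsilon$. So (5) with $\tau=\epsilon$ fails with probability at most $\prod_{A\in\mathcal A}e^{-\ell|A|}$. Summing over nonempty collections gives at most

$$\prod_A\big(1+e^{-\ell|A|}\big)-1\le e^{\delta/11}-1\le\delta/10.$$

Except with probability $(p+1)e^{-\ell}\le\delta/12$, we also have $|O|\le2n\epsilon+\ell$ and $n_k\le2n\lambda_k+\ell$ for all $k$.

Intersect these events with the event of Lemma 1, and with (7) for $\mathcal F_{[p]}$ on the target sample at $\delta'=\delta/6$. The total failure probability is below $\delta$.

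**The selected labels are accurate.** Let $\Gamma=8n\epsilon+12rP(c^*)$. Then $\operatorname{pen}(c^*)\le\Gamma$. Since $P(c^*)\ge p\ell$, we also have $|O|+6rP(c^*)\le\Gamma$. Lemma 2 gives

$$U_1(c^*,c)\le\operatorname{pen}(c)+\Gamma\quad\text{for all }c.\tag{10}$$

It follows that $F(\hat c)\le F(c^*)\le2\Gamma$. Taking $c'=c^*$ in (6) yields

$$\operatorname{pen}(\hat c)+U_1(\hat c,c^*)\le3\Gamma.$$

Every disagreement between $\hat y$ and $y^*$ is counted by $U_1(\hat c,c^*)$ or by $U_1(c^*,\hat c)$. By the last display and (10), there are at most $4\Gamma$ disagreements.

**The returned ensemble is accurate.** Condition (5) with $\mathcal A=\{[p]\}$ shows that $f^*_{[p]}$ disagrees with $y^*$ on at most $2n\epsilon+p\ell\le\Gamma$ points. By the choice of $\hat f$ and the triangle inequality, $\hat f$ disagrees with $y^*$ on at most $9\Gamma$ points.

Since $m_k\ge\ell$, we have $w_k\le2+2n\lambda_k/m_k$. Inequality (7) now gives

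$$\mathcal L(\mathcal D_0,\hat f)\le\frac{18\Gamma+4V([p])}n\le144\,\epsilon+434\,r\sum_k\bar v_k\Big(\frac{\lambda_k}{m_k}+\frac1n\Big).$$

The algorithm does not depend on $\epsilon$, so we may let $\epsilon$ decrease to $\epsilon_K+\eta$. ∎

## B Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* We use the fixed-point argument of Mansour et al. (2008). Fix $A$, and consider probability vectors $z$ on $A$ whose entries are all at least $1/(2|A|)$. Define the continuous functions

$$R_k(z)=\mathbb E_{(x,y)\sim\mathcal D_k}\sum_{j\in A}\frac{z_jD_j(x)}{\sum_{l\in A}z_lD_l(x)}\,\mathbb I(h_j(x)\ne y).$$

The shared conditional gives $\sum_kz_kR_k(z)=\sum_jz_j\mathcal L(\mathcal D_j,h_j)\le\epsilon$. Hence the map

$$z_k\mapsto\frac{z_kR_k(z)+\epsilon/|A|}{\sum_jz_jR_j(z)+\epsilon}$$

preserves this compact convex set. At a fixed point, which exists by Brouwer's theorem, $R_k(z)\le2\epsilon$ for every $k$.

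Use the biases $b_k=\lfloor-\ln z_k\rfloor$. Each normalized gate weight is then at most $e^{2\gamma+1}$ times the corresponding weight in the definition of $R_k$. The vote errs only if the wrong experts hold at least half of the gate weight. Its error on each source in $A$ is therefore at most $4e^{2\gamma+1}\epsilon$. ∎

*Proof of Theorem 2.* Let $f^*$ have zero error on every source. Almost surely it is correct on all points, and $O=\emptyset$.

Let $c$ be the candidate with $a_i=y_i=\hat f(x_i)$, and write $w_k'=w_k(c)$. Restricting the scores of $\hat f$ to each $A$ shows that $\tau(c)=0$. Every candidate has $P=\bar v(p+n/m)$. On the event of Lemma 1, Lemma 2 with $r=2$ gives

$$U:=U_8(c^*,c)\le204\,\bar v\,(p+n/m).$$

The prediction histograms of $\hat f$ and $f^*$ are $(mw_k')_k$ and $(mw_k)_k$. Minimality of the entropy therefore implies

$$\sum_x\ln\frac{w'_{\hat f(x)}}{w_{f^*(x)}}\ge0,$$

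where the sum runs over all $pm+n$ points.

Let $E$ be the number of errors of $\hat f$, and let $q_k$ count the points that both classifiers label $k$. Since $0<q_k\le mw_k$, the correctly labeled points contribute at most

$$\sum_kq_k\ln\frac{mw_k'}{q_k}\le\sum_k(mw_k'-q_k)=E.$$

An error counted by $U$ contributes at most $\ln(1+n/m)$. Any other error contributes less than $-\ln8<-2$. Thus

$$0\le E-2(E-U)+U\ln(1+n/m),$$

so $E\le U\big(2+\ln(1+n/m)\big)$. Inequality (7) completes the proof. ∎

## C Proof of Theorem 3

**Upper bound.** Take $\delta=1/(m+n+1)$ and $v_k=d\ln(Np^2)$. If $m<\ell$, the bound is trivial. Otherwise, if $n\ge m$, apply Theorem 1 with $r=2$ and $\epsilon_K=\eta=0$. If $n<m$, return any consistent linear classifier and apply (7) to each source.

**A family of linear classifiers.** Embed the integers by $x\mapsto(1,x,\dots,x^{d-1})$, and put $s=\lfloor(d-3)/2\rfloor\ge d/6$. Let $B_2,\dots,B_p$ be disjoint nonempty sets, each a union of at most $s+1$ disjoint integer intervals $[a,b]$. The polynomial

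$$g_k(x)=-\prod_{[a,b]}\big(x-a+\tfrac12\big)\big(x-b-\tfrac12\big)$$

has degree at most $d-1$. It is positive on $B_k$ and negative on all other integers. With $g_1=0$, class $k$ wins strictly on $B_k$ and class 1 wins strictly elsewhere.

**The term $pd/(m+n)$.** Let $\lambda_1=1/2$ and $\lambda_k=1/(2(p-1))$ for $k\ge2$. Set

$$\beta=\min\Big\{1,\frac{s(p-1)}{4(m+n)}\Big\}.$$

For each $k\ge2$, take an interval $I_k$ of $G$ integers, immediately followed by an anchor $z_k$. Keep these sets disjoint, and place an anchor $z_1$ elsewhere.

Draw *hidden points* $t_{k,1},\dots,t_{k,s}$ independently and uniformly from each $I_k$. Every source puts mass $1-\beta$ on its anchor. Source 1 spreads its remaining mass equally over the $s(p-1)$ hidden points, counted with multiplicity. Source $k\ge2$ spreads its remaining mass uniformly over the other points of $I_k$. This problem is separable by the preceding paragraph.

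Replace that last distribution by the uniform distribution on all of $I_k$. As $G\to\infty$, this changes the expected error by $o(1)$, uniformly over learners. In the modified experiment, let $q_k$ be the expected fraction of $I_k$ that $\hat f$ labels 1, and let $q$ be the average of the $q_k$.

A given index $(k,j)$ is drawn in the source or target sample with probability at most $\beta(m+n)/(s(p-1))\le1/4$. This event is independent of the locations of the hidden points. When it does not occur, the data are independent of $t_{k,j}$, even if the target labels are revealed. Hence $\Pr[\hat f(t_{k,j})=1]\le q_k+1/4$. The expected error is at least

$$\frac\beta2\Big(\frac34-q\Big)+\frac\beta2\,q=\frac{3\beta}8.$$

**The term $d/m$.** Let $\lambda_1=\lambda_2=1/2$ and $\beta=\min\{1,s/(4m)\}$. Sources 1 and 2 put mass $1-\beta$ on their own anchors. For each of $s$ disjoint pairs of integers, a fair coin gives one point to source 1 and the other to source 2, each with mass $\beta/s$. The other sources are point masses elsewhere. The problem is again separable.

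The target marginal does not depend on the coins. A given pair is absent from the labeled data with probability at least $1-2m\beta/s\ge1/2$. In that case, each of its points is misclassified with probability at least $1/2$. The expected error is therefore at least $\beta/4$.

The larger of the two bounds gives the theorem. ∎

## D Proof of Theorem 4

We build two random problems that produce almost the same data but have different target labels. The main difficulty is that repeated examples could reveal which sources are finitely supported. We remove this signal exactly by moment matching, a technique used for support estimation by Wu and Yang (2019). The polynomial dependence on $1/j$ below also underlies the small-range distributions of Zhandry (2012).

For an interval $I$, a *source of type $j$* has as its input marginal the uniform distribution on $j$ independent uniform points of $I$, called its atoms. A source of type $\infty$ is uniform on $I$.

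**Lemma 3.** *There are distributions $\rho_0$ on $[M]$ and $\rho_1$ on $[M]\cup\{\infty\}$, with $\rho_1(\infty)\ge2/3$, such that a sample of size $m$ has the same law whether the type is drawn from $\rho_0$ or from $\rho_1$.*

*Proof.* Put $\theta=1/j$. The atoms selected by the $m$ draws induce a given partition of $[m]$ into $b$ blocks with probability

$$\theta^{m-b}\prod_{i=1}^{b-1}(1-i\theta).$$

This is a polynomial in $\theta$ of degree less than $m$, and the formula also holds for type $\infty$ at $\theta=0$. Given the partition, the block values are independent and uniform. It therefore suffices to match the expectation of $q(1/j)$ for all polynomials $q$ of degree less than $m$.

Let $h=1/(4m^2)$, and let $\|\cdot\|$ be the supremum norm on $[0,h]$. Every point of $[0,h]$ is within $h^2$ of a node $1/j$ with $4m^2\le j\le M$. The Markov brothers' inequality states that $\|q'\|\le2(\deg q)^2\|q\|/h$. Hence

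$$\|q\|\le\max_j|q(1/j)|+\|q\|/2,$$

and so $|q(0)|\le2\max_j|q(1/j)|$.

By the Hahn–Banach theorem, there are coefficients $c_j$ with $\sum_j|c_j|\le2$ and $q(0)=\sum_jc_jq(1/j)$ for all such $q$. Taking $q=1$ gives $\sum_jc_j=1$, so $Z=\sum_jc_j^+\le3/2$. Set $\rho_0(j)=c_j^+/Z$, $\rho_1(j)=c_j^-/Z$ and $\rho_1(\infty)=1/Z$. ∎

*Proof of Theorem 4.* Split $J=[0,L\epsilon/2)$ into $L$ intervals of length $\epsilon/2$. Divide the $i$th interval into $R^i$ equal *cells of level $i$*. There are three kinds of sources.

- Each cell carries $t$ sources, all with label $+1$.
- One *hub* source lives on $[0,1)$ and has label $-1$.
- The remaining sources, of which there is at least one, are uniform on $[0,1)\setminus J$ with label $-1$. We call them background sources.

All types and atoms below are drawn independently.

**Problem 0.** The hub has type $\infty$ and is the target. The cell sources have types drawn from $\rho_0$.

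We check that $\epsilon_1\le\epsilon$. Given $A$, let $i\in\{0,\dots,L\}$ be the largest index with $tM\sum_{j=1}^iR^j\le|A|$. Predict $+1$ on all atoms of the sources at levels up to $i$, and on the cells of the members of $A$ at levels above $i$. This uses at most $2|A|$ intervals and makes no error on any member of $A$ other than the hub.

If $i=L$, the error on the hub is also zero. Otherwise, maximality of $i$ gives $|A|<2tMR^{i+1}\le R^{i+2}$. Level $i+1$ costs the hub at most $\epsilon/2$. All higher levels together cost at most $|A|\,\epsilon/(2R^{i+2})\le\epsilon/2$.

**Problem 1.** The hub has type $M$, and the cell sources have types drawn from $\rho_1$. Let $\mathcal E$ be the event that every cell has a source of type $\infty$ and contains at most one hub atom. Then

$$\Pr[\mathcal E^c]\le p\,3^{-t}+\frac{M^2}{2R}\le\frac3{20}.$$

On $\mathcal E$, form the target from one background source and one source of type $\infty$ per cell, each weighted by the length of its support. Its marginal is uniform, and its label is $+1$ exactly on $J$.

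Given $A$, predict $+1$ on the cells of its members, with the hub atoms removed. On $\mathcal E$ this uses at most $2|A|$ intervals, and almost surely it makes no error on any member of $A$. Thus $\epsilon_1=0$.

**Comparison.** In both experiments, give the learner uniform unlabeled points, including on $\mathcal E^c$. By Lemma 3, the samples from all sources other than the hub have the same joint law in the two experiments. The laws of the hub sample differ in total variation by at most $\binom m2/M\le1/32$.

Let $W$ be the fraction of $J$ on which the learner predicts $+1$. Its error is at least $|J|W$ in Problem 0, and at least $|J|(1-W)$ in Problem 1 on $\mathcal E$. Moreover,

$$\mathbb E_0[W]+\mathbb E_1\big[(1-W)\,\mathbb I_{\mathcal E}\big]\ge1-\frac1{32}-\frac3{20}>\frac45.$$

One of the two terms exceeds $2/5$. Some admissible realization of the corresponding problem therefore has expected error at least $2|J|/5=L\epsilon/5$. ∎
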